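# How Little Shuffling Is Enough? The Round–Load Trade-off for Shuffling by Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating shuffler of Balle, Bell and Gascón replaces one shuffle of $n$ messages by a few rounds of independent shuffles of $\sqrt n$ messages each. We determine how far this design can be improved when the goal is a statistically uniform permutation. We allow any publicly wired network of independent uniform shuffles without dummy messages, and call the size of its largest shuffle the *load*.

When the number of rounds $\ell$ is a multiple of three and $n$ is a power of two, the least load that achieves total variation distance $1/4$ is $\Theta(n^{3/(2\ell)})$, with absolute constants. Counting permutations gives only $\Omega(n^{1/\ell})$. In particular, no three-round wiring improves on the order $\sqrt n$, while six rounds achieve $n^{1/4}$. For $n$ a power of two and growing load $b$, the optimal number of rounds is $(3/2+o(1))\log_b n+O(1)$.

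The lower bound is a distinguisher that examines pairs of messages. The matching construction is a butterfly followed by half as many randomly wired rounds.

## 1 Introduction

Protocols in the shuffle model of differential privacy [3, 5] assume that messages reach the analyzer in uniformly random order. With a single untrusted server, the clients have to produce this order themselves, and one client may be unable to process all $n$ ciphertexts.

Balle, Bell and Gascón [1] address this with *alternating shuffling*. The server places the ciphertexts on a square grid, and committees of clients verifiably shuffle its rows and columns in turn. Two rounds suffice for several privacy applications. For a true shuffle, which can replace the trusted shuffler in every application, they invoke Håstad's analysis of the square lattice shuffle [12].

Their cryptographic protocol uses the grid only to decide which ciphertexts are sent to the same committee. Any other public wiring could take its place. The costs of the shuffling phase are governed by the number $\ell$ of rounds and the number $b$ of ciphertexts that a committee receives at once. This raises the question of which pairs $(\ell,b)$ are achievable.

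A message must be able to reach almost every position, so we need roughly $\log_b n$ rounds. For large $b$, counting the permutations that a network can produce gives the same bound. The Beneš network [2] realizes every permutation in about $2\log_b n$ rounds, although its local permutations have to be coordinated. We show that for independent uniform local shuffles and large $b$, the right coefficient is $3/2$.

Section 2 fixes the model, and Section 3 describes the results and earlier work. Sections 4 and 5 present the lower bound and the construction. Section 6 lists open questions, and the appendices contain the proofs.

## 2 Setup

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The positive semidefinite order is denoted by $\succeq$.

**Tests.** Suppose a statistic has variance at most $V$ under each of two distributions, and its two means differ by at least $g$. By Chebyshev's inequality, the total variation distance between the distributions is at least
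$$1-8V/g^2. \tag{1}$$

**Poincaré inequality.** The random transposition walk on $S_\beta$ has spectral gap $2/\beta$ [7]. Hence, for uniform $g\in S_\beta$ and any function $f$,
$$\operatorname{Var} f(g)\le \frac1{4\beta}\sum_{z\ne z'}\mathbb E\big(f((z\,z')g)-f(g)\big)^2. \tag{2}$$
Here and below, sums over "$\ne$" run over ordered pairs. For a function of several independent permutations, the Efron–Stein inequality [4] bounds the variance by the sum of the corresponding right-hand sides.

**Representations.** We use the following standard facts [8, 18]. For a partition $\lambda$ of $n$, let $f_\lambda$ be the dimension of the corresponding irreducible representation of $S_n$. It is the number of standard tableaux of shape $\lambda$, and it equals $n!$ divided by the product of the hook lengths.

Let $\mathsf M^\nu$ be the permutation representation on colorings of $[n]$ with class sizes $\nu$. By Young's rule, the multiplicity of $\lambda$ in $\mathsf M^\nu$ is the number of semistandard tableaux of shape $\lambda$ and content $\nu$. This is also the dimension of the subspace of $\lambda$ fixed by $\prod_i S_{\nu_i}$. It is zero if some $\nu_i>\lambda_1$.

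By the hook-content formula, a shape $\tau$ with $v$ cells has at most
$$f_\tau (N+\tau_1)^v/v! \tag{3}$$
semistandard fillings with entries in $[N]$.

For a distribution $\mu$ on $S_n$, let $\hat\mu(\lambda)$ be the average of the unitary representation $\lambda$ under $\mu$. Then [7]
$$4\,\mathrm{TV}(\mu,\mathrm{uniform})^2\le\sum_{\lambda\ne(n)}f_\lambda\|\hat\mu(\lambda)\|^2. \tag{4}$$

### 2.2 Setting & Threat Model

**Functionality.** An *$\ell$-round network* $\mathcal N$ is a sequence of $\ell$ partitions of the positions $[n]$ into *blocks*. Round $u$ applies a permutation $g_u$ that shuffles each block of the $u$th partition uniformly. All these shuffles are independent, and the output is $\pi=g_\ell\cdots g_1$. The *load* of $\mathcal N$ is the size of its largest block.

Blocks may have different sizes, and blocks from different rounds are regarded as distinct. Public rearrangements between rounds can be absorbed into the partitions. The alternating shuffler is the network whose partitions alternate between rows and columns.

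**Threat model.** The adversary knows the partitions and sees the output, but does not see the local shuffles. We measure security by
$$\Delta(\mathcal N)=\mathrm{TV}(\pi,\mathrm{uniform}).$$
If the partitions are random, they are revealed to the adversary, and the relevant quantity is $\mathbb E\Delta(\mathcal N)$. Networks contain no dummy messages.

## 3 Overview of Contributions

**An obstruction from pairs of messages.** Two messages can never occupy the same position. A uniform shuffle spreads the resulting negative correlation evenly over all pairs. In the first third of a shallow network few pairs can meet, so those pairs acquire too much of it. We show that the remaining two thirds cannot remove the excess. For $\ell$ a multiple of three, this forces load $\Omega(n^{3/(2\ell)})$ for every wiring (Theorem 1).

**A network that meets the bound.** We first run a butterfly, which makes the position of each single message exactly uniform. We then use randomly wired rounds to remove the remaining correlations. Half as many rounds suffice for the second task as for the first (Theorem 2).

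### 3.1 Related Work

The closest earlier result is Håstad's [12]. In its corrected form, it bounds the distance of the $\ell$-round alternating shuffler from uniform by $O(n^{1-q/4}\log^{q/2}n)$, where $q=\lfloor(\ell-1)/2\rfloor$. This tends to zero once $\ell\ge11$. Table 1 compares the resulting loads with ours.

| Rounds | 3 | 6 | 9 | 12 |
|---|---|---|---|---|
| Counting lower bound | $n^{1/3}$ | $n^{1/6}$ | $n^{1/9}$ | $n^{1/12}$ |
| Sufficient by [1, 12] | – | – | – | $n^{1/2}$ |
| Optimal (Corollary 3) | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/8}$ |

*Table 1: Load for distance $1/4$, up to constant factors, with $n$ a power of four.*

Parallel mixnets [9, 10] have the same layered structure, but were analyzed under weaker measures of anonymity.

For load two, Czumaj [6] gave networks of depth $O(\log^2n)$, and a recent preprint [16] shows that the Thorp shuffle mixes in $\Theta(\log n)$ rounds. Sharp constants are known for randomly scheduled swaps (Mironov [15]) and for networks of adjacent swaps (Platnick and Anand [17]). Janzer, Johnson and Leader [13] study how many swaps make a few positions exactly uniform.

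At load two, counting already gives about $2\log_2n$ rounds, so our lower bound is of interest for large blocks. In that regime we know of no earlier bound for arbitrary wirings that improves on the leading term $\log_b n$.

Our proofs use several known ideas. Lower bounds from the mean and variance of a statistic are the basis of Wilson's method [19], and the tests in [15, 17] are linear statistics of this kind. Linear statistics have exactly the uniform mean after a butterfly, which is why we need a quadratic one. The positivity in Lemma 4 is a block version of Liggett's comparison between exclusion and independent particles [14]. Averaging the chi-square distance over a random public wiring is also the starting point of the upper bound in [15].

## 4 Limits of Shuffling by Committees

### 4.1 Networks with Small Load Are Far from Uniform

**Theorem 1.** *Every $\ell$-round network $\mathcal N$ on $n$ positions with load at most $b$ satisfies*
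$$\Delta(\mathcal N)\ge 1-1280\,\ell^2\left(\frac{b^{\lceil4\ell/3\rceil}}{n^2}\right)^{3/8}.$$
*When $3$ divides $\ell$, the right-hand side equals $1-1280\,\ell^2\,(b^\ell/n^{3/2})^{1/2}$.*

For example, every three-round network of load $o(\sqrt n)$ is at distance $1-o(1)$ from uniform. The theorem holds for each fixed wiring, so public randomness does not help.

### 4.2 Where the Exponent Comes From

Cut the network after $s$ rounds. For each pair of inputs, the negative covariance of their positions is a positive semidefinite matrix. Later rounds smooth this matrix and add further positive semidefinite terms, so contributions from different rounds never cancel.

Summed over all pairs, the matrices at the cut have rank at most $nb^{2s}$. If $b^{\ell-s}\ll n$, then after smoothing they still have total trace at least of order $n/b^{\ell-s}$. Their average nonzero eigenvalue is therefore at least of order $b^{-(\ell+s)}$. For a uniform permutation, the nonzero eigenvalues are about $n^{-2}$. Taking $s=\ell/3$ gives the threshold $b^\ell\approx n^{3/2}$.

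Appendix A turns this discrepancy into a test and bounds its variance for an arbitrary wiring.

## 5 Implementations with Optimal Load

### 5.1 Components

Let $n$ be a power of two, let $d\ge2$, and put $k=n^{1/d}$. Write $n=k_1\cdots k_d$, where the $k_u$ are powers of two within a factor of two of each other.

**Butterfly.** Identify the positions with $[k_1]\times\dots\times[k_d]$. Round $u$ shuffles each line in direction $u$. For $d=2$ this is the two-round alternating shuffler.

**Random rounds.** Let $b\le n$ be a power of two. A *random round* uses a fresh, public, uniformly random partition into blocks of size $b$.

### 5.2 A Butterfly and Half as Many Random Rounds Suffice

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n$ and $b$ be powers of two, and let $d\ge2$ and $j\ge d/2$ be integers. Suppose that $n^{1/d}\ge C$ and $Cn^{1/d}\le b\le n$. Then the $d$-round butterfly followed by $j$ random rounds has load $b$ and satisfies*
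$$\mathbb E\,\Delta(\mathcal N)\le\sqrt n\,(C/b)^j.$$

The proof splits the chi-square distance according to the number $t$ of messages involved in a correlation. After the butterfly, such a correlation arises only if each of the $t$ messages meets another. This limits its weight to about $(n/t)^{t/2}$. For small $t$, each random round multiplies the weight by about $b^{-t}$. Pairs give the dominant term, $n/b^{2j}$. A separate argument handles $t$ of order $n$.

**Corollary 3.** *Let $n$ be a power of two and $\ell\ge3$. Let $b^*(n,\ell)$ be the least load of an $\ell$-round network with $\Delta\le1/4$. There are absolute constants $c',C'>0$ such that*
$$c'\,n^{2/\lceil4\ell/3\rceil}\le b^*(n,\ell)\le C'\,n^{1/\lfloor2\ell/3\rfloor}.$$
*In particular, $b^*(n,\ell)=\Theta(n^{3/(2\ell)})$ when $3$ divides $\ell$. For every $b$ above an absolute constant, the least number of rounds that achieves $\Delta\le 1/4$ with load at most $b$ is*
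$$\Big(\tfrac32+O(1/\log b)\Big)\log_b n+O(1).$$

### 5.3 Use in the Single-Server Protocol

To run our network with the protocol of [1], the server calls their ciphertext shuffle once per block in place of once per row. Each call handles at most $b$ ciphertexts. Under the hypotheses of Theorem 2, the network contributes statistical error at most $2^{-\sigma}$ as soon as
$$j\ge\frac{\sigma+\frac12\log_2n}{\log_2(b/C)}.$$
This is in addition to the protocol's own error from the choice of committees.

For other values of $n$, the server can pad to a power of two and discard the padding after decryption. Our constants are large, and we make no claim about concrete efficiency.

## 6 Conclusion

For networks of independent uniform shuffles, the load $\sqrt n$ of the alternating shuffler cannot be improved in order at three rounds. With $\ell$ rounds, where $3$ divides $\ell$, the optimal exponent is $3/(2\ell)$. Several questions remain.

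**Is the Exponent $3/(2\ell)$ for Every $\ell\ge3$?** Our bounds do not match when $3$ does not divide $\ell$. For four rounds they place the optimal load between $n^{1/3}$ and $n^{1/2}$, up to constants.

**Do Dummies or Biased Shuffles Help?** The proof of Theorem 1 uses that every position holds a real message and that each local shuffle is uniform.

**What Is the Trade-off for Weaker Guarantees?** Theorem 1 concerns statistical uniformity. It does not rule out smaller loads for differential obliviousness or for privacy amplification.

## A Proofs from Section 4

### A.1 Pair Correlations

Let $K(x,y)=\Pr[\pi(x)=y]$, and let $K_x$ be the column vector $K(x,\cdot)$. For $x\ne x'$, define the $n\times n$ matrices
$$R_{xx'}(y,y')=\Pr[\pi(x)=y,\ \pi(x')=y'],\qquad M_{xx'}=K_xK_{x'}^{\top}-R_{xx'}.$$
A superscript $(u)$ denotes the same object for the first $u$ rounds.

**Lemma 4.** *Let $\mathcal N$ have load at most $b$. Let $s\le\ell$, and let $\Psi$ be the one-message transition matrix of rounds $s+1,\dots,\ell$. Then:*

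1. *$M^{(u)}_{xx'}=M^{(u)}_{x'x}$ is symmetric and positive semidefinite for all $u$, and $M_{xx'}\succeq\Psi^\top M^{(s)}_{xx'}\Psi$.*
2. *$\sum_{x\ne x'}\operatorname{rank}M^{(s)}_{xx'}\le nb^s(b^s-1)$.*
3. *$\sum_{x\ne x'}\Psi^\top M^{(s)}_{xx'}\Psi=\Psi^\top\Psi-K^\top K$.*

*Proof.* Let $E_u$ be the symmetric matrix that averages over the blocks of round $u$, so that $\Psi=E_{s+1}\cdots E_\ell$. Two messages in different blocks move independently. For two messages in a common block $B$ of size $\beta$, the independent joint law minus the true joint law is
$$\frac{\mathbf 1_B\mathbf 1_B^\top}{\beta^2}-\frac{\mathbf 1_B\mathbf 1_B^\top-I_B}{\beta(\beta-1)}=\frac{I_B-\mathbf 1_B\mathbf 1_B^\top/\beta}{\beta(\beta-1)}\succeq0.$$
Hence $M^{(u)}_{xx'}-E_uM^{(u-1)}_{xx'}E_u$ is symmetric and positive semidefinite. Since $M^{(0)}_{xx'}=0$ and $M^{(u)}_{x'x}$ is the transpose of $M^{(u)}_{xx'}$, part 1 follows by induction.

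The diagonal of $R^{(u)}_{xx'}$ vanishes, so
$$M^{(u)}_{xx'}(z,z)=K^{(u)}(x,z)\,K^{(u)}(x',z). \tag{5}$$
The rank of a positive semidefinite matrix is at most its number of nonzero diagonal entries. Each $z$ is reachable in $s$ rounds from at most $b^s$ inputs. This gives part 2.

Finally, summing over $x\ne x'$ gives
$$\sum K^{(s)}_xK^{(s)\top}_{x'}=\mathbf 1\mathbf 1^\top-K^{(s)\top}K^{(s)},\qquad\sum R^{(s)}_{xx'}=\mathbf 1\mathbf 1^\top-I.$$
Subtracting and using $K=K^{(s)}\Psi$ gives part 3. ∎

### A.2 Variance Bounds for Arbitrary Wirings

**Lemma 5.** *Let $\pi$ be the output of an $\ell$-round network.*

1. *For every function $w$, we have $\operatorname{Var}\sum_xw(x,\pi(x))\le4\ell\sum_{x,y}K(x,y)w(x,y)^2$.*
2. *Let $T_{xx'}=T_{x'x}$ be symmetric matrices, and put*
$$S=\sum_{x<x'}T_{xx'}(\pi(x),\pi(x')),\qquad\Lambda_{xy}=\sum_{x':\,x'\ne x}T_{xx'}(y,\pi(x')).$$
*Then*
$$\operatorname{Var}S\le8\ell\sum_{x,y}K(x,y)(\mathbb E\Lambda_{xy})^2+64\ell^2\sum_{x\ne x'}\sum_{y,y'}\big(K(x,y)K(x',y')+R_{xx'}(y,y')\big)T_{xx'}(y,y')^2.$$

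*Proof.* Suppose that $f$ and nonnegative functions $h_x$ satisfy
$$|f(\pi')-f(\pi)|\le h_x(\pi)+h_{x'}(\pi)+h_x(\pi')+h_{x'}(\pi')\quad\text{whenever }\pi'=\pi\circ(x\,x').$$
Transposing two exits of a block exchanges the destinations of the two messages $x,x'$ that use them. This operation preserves both the distribution of the local shuffles and the pair $\{x,x'\}$. The expected squared change in $f$ is therefore at most $8\,\mathbb E[h_x(\pi)^2+h_{x'}(\pi)^2]$. Each message uses one exit per round, so summing (2) over all blocks gives
$$\operatorname{Var}f\le4\ell\sum_x\mathbb Eh_x^2. \tag{6}$$
Part 1 is the case $h_x=|w(x,\pi(x))|$.

For part 2, the terms of $S$ that involve $x$ or $x'$ sum to
$$\Lambda_{x,\pi(x)}+\Lambda_{x',\pi(x')}-T_{xx'}(\pi(x),\pi(x')).$$
By symmetry, the exchange leaves the last term unchanged. So (6) applies with $h_x=|\Lambda_{x,\pi(x)}|$, and
$$\operatorname{Var}S\le4\ell\sum_{x,y}K(x,y)\,\mathbb E[\Lambda_{xy}^2\mid\pi(x)=y]. \tag{7}$$

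We remove the conditioning by a coupling. Fix $x,y$ with $K(x,y)>0$. Independently of $g_1,\dots,g_\ell$, sample a route $x=z_0,z_1,\dots,z_\ell=y$ from the law of the route of $x$ conditioned to end at $y$. Let $\tilde g_u$ be $g_u$ followed by the transposition of $z_u$ and $g_u(z_{u-1})$, which is the identity if they coincide.

Given the route, the $\tilde g_u$ are independent, and each has the law of $g_u$ conditioned on $z_{u-1}\mapsto z_u$. Thus $\tilde\pi=\tilde g_\ell\cdots\tilde g_1$ has the law of $\pi$ conditioned on $\pi(x)=y$. It differs from $\pi$ by at most $\ell$ transpositions, hence at no more than $2\ell$ inputs.

Put $Q_{xy}=\sum_{x':\,x'\ne x}T_{xx'}(y,\pi(x'))^2$. By Cauchy–Schwarz,
$$(\Lambda_{xy}(\tilde\pi)-\Lambda_{xy}(\pi))^2\le4\ell\,\big(Q_{xy}(\pi)+Q_{xy}(\tilde\pi)\big).$$
Part 1 gives $\mathbb E\Lambda_{xy}^2\le(\mathbb E\Lambda_{xy})^2+4\ell\,\mathbb EQ_{xy}$. Together these yield
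$$\mathbb E[\Lambda_{xy}^2\mid\pi(x)=y]\le2(\mathbb E\Lambda_{xy})^2+16\ell\,\mathbb EQ_{xy}+8\ell\,\mathbb E[Q_{xy}\mid\pi(x)=y].$$
Substituting into (7) proves part 2. ∎

Lemma 5 also applies to a uniform permutation, which is a one-round network with a single block.

### A.3 Proof of Theorem 1

Set
$$s=\lceil\ell/3\rceil,\qquad D=b^s,\qquad\gamma=\frac n{b^{\ell-s}},\qquad Y=\frac{n^2}{b^{\ell+s}},\qquad A=\frac{Y^{3/8}}{10}.$$
Since $\ell+s=\lceil4\ell/3\rceil$, we must prove $\Delta\ge1-128\ell^2/A$. We may assume $A\ge6$, so that $Y>10^4$ and $D\le n$. Using $\ell\le3s$, we have
$$\gamma\ge\sqrt Y>100,\qquad\frac{D^2}n=\frac\gamma Y,\qquad\frac D{\sqrt n}=\frac{\gamma\, b^\ell}{n^{3/2}}\le\frac\gamma{Y^{3/4}}=\frac\gamma{100A^2}. \tag{8}$$
Let
$$W=\sum_{x,y}\frac{(K(x,y)-1/n)^2}{K(x,y)+1/n}.$$

**Case 1: $W\ge A/4$.** Use the linear statistic with $w=(K-1/n)/(K+1/n)$, taken entrywise. Its means under the network and under the uniform distribution differ by $W$. By Lemma 5, both variances are at most $4\ell W$. Then (1) gives $\Delta\ge1-128\ell/A$.

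**Case 2: $W<A/4$.** An entry with $K(x,y)>A/n$ contributes at least $(A-3)/n\ge A/(2n)$ to $W$, so there are at most $n/2$ such entries. Hence the set
$$L=\{y:\ K(x,y)\le A/n\text{ for all }x\}$$
has at least $n/2$ elements.

Let $P$ be the orthogonal projection onto the vectors that are supported on $L$ and sum to zero. Since $P\mathbf 1=0$,
$$\eta:=\sum_x\|PK_x\|^2\le\sum_x\sum_{y\in L}\Big(K(x,y)-\frac1n\Big)^2\le\frac{(A+1)W}n\le\frac{A^2}n.$$

Let $T_{xx'}$ be the orthogonal projection onto the range of $P\Psi^\top M^{(s)}_{xx'}\Psi P$, and let $S$ be the statistic of Lemma 5. Note that $T_{xx'}=PT_{xx'}P$. By Lemma 4,
$$\rho:=\sum_{x\ne x'}\operatorname{tr}T_{xx'}=\sum_{x\ne x'}\|T_{xx'}\|^2\le nD(D-1).$$
By (8), both $\eta$ and $\sqrt\rho\,\eta$ are at most $A^2D/\sqrt n\le\gamma/100$.

*Mean under the network.* Each column of $\Psi$ is a probability vector with at most $b^{\ell-s}$ nonzero entries, and $\Psi$ has operator norm one. Parts 1 and 3 of Lemma 4 therefore give
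$$\sum_{x\ne x'}\operatorname{tr}(T_{xx'}M_{xx'})\ge\operatorname{tr}(P\Psi^\top\Psi)-\eta=\sum_{y\in L}\|\Psi e_y\|^2-\frac{\|\Psi\mathbf 1_L\|^2}{|L|}-\eta\ge\frac\gamma2-1-\eta\ge0.48\gamma.$$
By Cauchy–Schwarz,
$$\sum_{x\ne x'}K_x^\top T_{xx'}K_{x'}\le\sum_{x\ne x'}\|T_{xx'}\|\,\|PK_x\|\,\|PK_{x'}\|\le\sqrt\rho\,\eta\le0.01\gamma.$$
Since $R_{xx'}=K_xK_{x'}^\top-M_{xx'}$, we obtain $2\,\mathbb ES\le-0.47\gamma$.

*Mean under the uniform distribution.* Here the law of a pair is $(\mathbf 1\mathbf 1^\top-I)/(n(n-1))$, and $T_{xx'}\mathbf 1=0$. Thus
$$2\,\mathbb ES=-\frac\rho{n(n-1)}\ge-\frac{D^2}n\ge-0.01\gamma.$$
The two means of $S$ differ by at least $\gamma/5$.

*Variances.* The matrices $T_{xx'}$ are supported on $L\times L$. On this set, (5) and positive semidefiniteness give $|M_{xx'}(y,y')|\le A^2/n^2$, so $R_{xx'}(y,y')\le2A^2/n^2$.

Next, $\mathbb E\Lambda_{xy}=\sum_{x':\,x'\ne x}(T_{xx'}PK_{x'})(y)$ vanishes for $y\notin L$. By Cauchy–Schwarz, $\sum_{x,y}(\mathbb E\Lambda_{xy})^2\le\rho\eta$. Lemma 5 and (8) now give
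$$\operatorname{Var}S\le\frac{8\ell A^3\rho+192\ell^2A^2\rho}{n^2}\le40\ell^2A^3\frac{D^2}n\le\frac{\ell^2\gamma^2}{250A}.$$
The same bound holds under the uniform distribution, where $\mathbb E\Lambda_{xy}=0$ and all pair probabilities are at most $2/n^2$. By (1), $\Delta\ge1-\ell^2/A$. ∎

## B Proofs from Section 5

Throughout this appendix, $n,b,d,j$ are as in Theorem 2 and $N=n/b$. We assume $k\ge C_0$ and $b\ge C_0k$ for a large absolute constant $C_0$.

### B.1 Averaging over the Wiring

Let $\mu$ be the law of the butterfly, and put $a_\lambda=\|\hat\mu(\lambda)\|^2$. Let $m_\lambda$ be the number of semistandard tableaux of shape $\lambda$ and content $(b^N)$, and put $\kappa_\lambda=m_\lambda/f_\lambda$.

In the representation $\lambda$, a random round acts as an orthogonal projection $\Pi$ of rank $m_\lambda$. The law of $\Pi$ is invariant under conjugation by $S_n$, so Schur's lemma gives $\mathbb E\Pi=\kappa_\lambda I$. Hence $\mathbb E\|\Pi X\|^2=\kappa_\lambda\|X\|^2$ for every fixed matrix $X$. By (4) and Jensen's inequality,
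$$4(\mathbb E\Delta)^2\le\sum_{\lambda\ne(n)}f_\lambda a_\lambda\kappa_\lambda^j. \tag{9}$$
We call $t=n-\lambda_1$ the *level* of $\lambda$, and write $\bar\lambda$ for $\lambda$ with its first row removed.

### B.2 Correlations Left by the Butterfly

**Lemma 6.** *There is an absolute constant $C_1$ such that, for every $1\le t<n$,*
$$\sum_{\lambda_1=n-t}f_\lambda a_\lambda\le C_1^{dt}(n/t)^{t/2}.$$
*For $t=1$ the sum is zero.*

*Proof.* In the butterfly there is exactly one route from each input to each output. Take pairs $(x_i,y_i)\in[n]^2$ for $i\in[t]$, and let $t_B$ be the number of their routes that pass through block $B$. Two routes *collide* if they occupy the same position after some round.

For $S\subseteq[t]$, set $F(S)=0$ if two routes in $S$ collide. Otherwise set
$$F(S)=\prod_Bw_B\big(\#\{i\in S:\text{ route }i\text{ passes through }B\}\big),\qquad w_B(a)=\frac{|B|^a\,\Gamma(|B|+1-a)}{\Gamma(|B|+1)}.$$
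For integers $0\le a\le|B|$ we have $w_B(a)\le e^a$. So if the $x_i$ are distinct, the output $\pi$ of the butterfly satisfies
$$n^{|S|}\Pr[\pi(x_i)=y_i\text{ for all }i\in S]=F(S)\le e^{d|S|}. \tag{10}$$
Define $\tilde F=\sum_{S\subseteq[t]}(-1)^{t-|S|}F(S)$.

*Step 1: reduction to $\tilde F$.* The functions on $t$-tuples of distinct positions form $\mathsf M^{(n-t,1^t)}$. Each $\lambda$ of level $t$ occurs in this space $f_{\bar\lambda}$ times. Let $\mathcal H$ be the sum of these copies. By Young's rule, $\mathcal H$ is orthogonal to every function that depends on fewer than $t$ coordinates.

The transition matrix on such tuples is $n^{-t}F([t])$. For $S\ne[t]$, the rows of the matrix $F(S)$ depend on fewer than $t$ of the $y_i$. Therefore $n^{-t}\tilde F$ agrees with the transition matrix on $\mathcal H$. Comparing Frobenius norms and using $f_\lambda\le\binom ntf_{\bar\lambda}$ gives
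$$\sum_{\lambda_1=n-t}f_\lambda a_\lambda\le\binom nt\,\mathbb E\tilde F^2, \tag{11}$$
where the expectation is over independent uniform pairs $(x_i,y_i)$. For $t=1$ we have $\tilde F=0$.

*Step 2: a pointwise bound.* For $i\ne i'$, let
$$q(i,i')=\sum_{u=1}^d\Big(\mathbf 1[\text{same position after round }u]+\frac8{k_u}\mathbf 1[\text{same block in round }u]\Big),$$
and let $\theta_i=\sum_{i':\,i'\ne i}q(i,i')$. We claim that
$$\tilde F^2\le(4e^{4d})^t\prod_i\theta_i. \tag{12}$$

If $\theta_i=0$, then route $i$ shares no block with another route. Adding $i$ to $S$ then leaves $F(S)$ unchanged, and $\tilde F=0$. So assume that every $\theta_i$ is positive.

Let $\varepsilon_i^2$ be the maximum of $t_B/|B|$ over the blocks on route $i$. Block sizes differ by a factor of at most two, so this maximum is attained at a block with $t_B\ge2$. At that block,
$$4\varepsilon_i^2\le8(t_B-1)/|B|\le\theta_i.$$
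Let $J$ be the set of routes $i$ that collide with another route or have $\varepsilon_i>1/2$. Then $\theta_i\ge1$ for $i\in J$.

Take independent Gamma variables $G_B$ of shape $|B|+1$ and scale one, and put $Z_B=|B|/G_B$. Then $\mathbb EZ_B^a=w_B(a)$ for all real $a<|B|+1$. The function $\log w_B$ vanishes at $0$ and $1$. For $|a|\le|B|/2$, its second derivative is $\sum_{m\ge1}(|B|-a+m)^{-2}\le2/|B|$. The error formula for linear interpolation gives
$$\log w_B(a)\le(a^2+|a|)/|B|\qquad\text{for }|a|\le|B|/2. \tag{13}$$

Let $X_i$ be the product of the $Z_B$ along route $i$. Routes outside $J$ have no collisions, so
$$\tilde F=\sum_{\substack{S\subseteq J\\ \text{collision-free}}}(-1)^{|J\setminus S|}\ \mathbb E\Big[\prod_{i\in S}X_i\prod_{i\notin J}(X_i-1)\Big].$$
By convexity of the exponential, $|X-1|\le\varepsilon(X^{1/\varepsilon}+X^{-1/\varepsilon})$ for $X>0$ and $0<\varepsilon\le1$. Apply this with $\varepsilon=\varepsilon_i$ to each $i\notin J$ and expand. This bounds $|\tilde F|$ by a sum of at most $2^t$ terms of the form
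$$\prod_{i\notin J}\varepsilon_i\prod_Bw_B(a_B).$$
There are two kinds of blocks.

- If all routes through $B$ lie in $J$, then $a_B$ is an integer between $0$ and $\min(t_B,|B|)$. So $w_B(a_B)\le e^{t_B}$.
- Otherwise $1\le t_B\le|B|/4$, and each route through $B$ contributes at most $\sqrt{|B|/t_B}$ to $|a_B|$. So $|a_B|\le\sqrt{|B|t_B}\le|B|/2$, and (13) gives $w_B(a_B)\le e^{2t_B}$.

Since $\sum_Bt_B=dt$, we get $|\tilde F|\le2^te^{2dt}\prod_{i\notin J}\varepsilon_i$. This implies (12).

*Step 3: averaging.* Expand
$$\prod_i\theta_i=\sum_\alpha\prod_iq(i,\alpha(i)),$$
where $\alpha$ ranges over the maps $[t]\to[t]$ without fixed points. Suppose that $\alpha$ has $p$ cycles, so $p\le t/2$. Call the least element of each cycle a *root*, and bound its factor by $9d$. The remaining edges $i\to\alpha(i)$ form a forest directed towards the roots.

The position of a uniform route after any given round is uniform, so $\mathbb E[q(i,i')\mid x_{i'},y_{i'}]=9d/n$. Integrating from the leaves bounds the expectation of the term for $\alpha$ by $(9d)^tn^{-(t-p)}$.

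There are at most $\binom tp\,t^{t-p}\,2^t$ maps with $p$ cycles. Indeed, we choose the roots, then the images of the other elements, and then an image for each root within its own tree. The product of the tree sizes is at most $2^t$. Summing over $p\le t/2$ gives
$$\mathbb E\prod_i\theta_i\le(36d)^t(t/n)^{t/2}.$$
Together with (11), (12) and $\binom nt\le(en/t)^t$, this proves the lemma. ∎

### B.3 Low Levels

**Lemma 7.** *There are absolute constants $C_2\ge1$ and $0<c<1/4$ such that, if $C_0\ge8C_2$, the levels $1\le t\le cn$ contribute at most $n(6C_2/b)^{2j}$ to (9).*

*Proof.* Let $t\le n/4$. A semistandard tableau with prescribed content is determined by its entries below the first row. So (3) gives $m_\lambda\le f_{\bar\lambda}(N+t)^t/t!$. Counting the standard tableaux whose first row begins with $1,\dots,t$ gives
$$f_\lambda\ge\binom{n-t}tf_{\bar\lambda}\ge\frac{(n/2)^t}{t!}f_{\bar\lambda}.$$
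Thus $\kappa_\lambda\le(2/b+2t/n)^t$.

By Lemma 6, level one contributes nothing. Since $d\le2j$, level $t\ge 2$ contributes at most $\xi_t^t$, where
$$\xi_t=C_2^j\sqrt{n/t}\,(1/b+t/n)^j$$
for an absolute constant $C_2\ge1$.

Put $c=(8C_2)^{-2}$. For $t\le cn$, the inequality $n^{1/(2j)}\le k$ gives
$$\xi_t^{1/j}\le C_2\big(k/b+\sqrt{t/n}\big)\le1/4.$$
Also $\xi_t\le\sqrt n\,(2C_2t/b)^j$, because $b\le n$. Writing $\xi_t^t=\xi_t^2\,\xi_t^{t-2}$, we obtain
$$\sum_{2\le t\le cn}\xi_t^t\le n\Big(\frac{2C_2}b\Big)^{2j}\sum_{t\ge2}\big(t^24^{2-t}\big)^j\le n\Big(\frac{6C_2}b\Big)^{2j},$$
since $\sum_{t\ge2}t^24^{2-t}<9$. ∎

### B.4 High Levels

**Lemma 8.** *Let $c$ be as in Lemma 7. If $C_0$ is large enough, then every $\lambda$ with $\lambda_1<(1-c)n$ satisfies*
$$f_\lambda a_\lambda\kappa_\lambda^j\le e^{-c^2jn/8}.$$

*Proof.* We may assume that $\lambda$ has at most $N$ rows, since otherwise $m_\lambda=0$. In this proof, $o(n)$ denotes a quantity bounded by $\delta n$, where $\delta\to0$ as $C_0\to\infty$, uniformly in $n,b,d,j$ and $\lambda$. We use the estimate
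$$\binom{\beta+N}N\le e^{\beta h(N/\beta)},\qquad\text{where }h(z)=z\log\big(e(1+1/z)\big)\to0\text{ as }z\to0. \tag{14}$$

**Case $j\ge2$.** Fix $r=\lceil4e^4/c\rceil$. Let $\tau$ be the part of $\lambda$ below row $r$, and let $v$ be its size. Note that $\tau_1\le n/r$. Put
$$H=\frac{n!}{\lambda_1!\cdots\lambda_r!\,v!},\qquad Q=\frac{n^v}{v!\,H}.$$
The bounds $\lambda_i!\le en(\lambda_i/e)^{\lambda_i}$ and $n!\ge(n/e)^n$ give
$$Q\le(en)^re^v\prod_{i\le r}(\lambda_i/n)^{\lambda_i}\le e^{2v-cn+o(n)}. \tag{15}$$

*The random rounds.* A cell with $a$ cells to its right has hook length at most $a+N$. So the hooks in row $i$ have product at most $\lambda_i!\binom{n+N}N$. By (14), $\binom{n+N}N=e^{o(n)}$, and hence
$$f_\lambda\ge Hf_\tau e^{-o(n)}.$$
Each of the first $r$ rows has at most $\binom{n+N}N$ weakly increasing fillings from $[N]$. For large $C_0$ we have $N\le n/r$, so (3) gives $m_\lambda\le e^{o(n)}f_\tau(2n/r)^v/v!$. Therefore
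$$\kappa_\lambda\le e^{o(n)}(2/r)^vQ. \tag{16}$$

*The butterfly.* Consider its transition matrix on $\mathsf M^{(\lambda_1,\dots,\lambda_r,1^v)}$. Here $v$ messages are individually marked and the others carry one of $r$ colors. This space contains at least $f_\tau$ copies of $\lambda$.

Split the matrix into submatrices according to the initial positions $\mathbf x$ and the final positions $\mathbf y$ of the marked messages. Each submatrix is $\Pr[\mathbf x\to\mathbf y]$ times a doubly stochastic matrix.

The event $\mathbf x\to\mathbf y$ fixes the marked routes. Conditioned on it, the local shuffles remain independent and act uniformly on the unmarked messages. So a row of the doubly stochastic matrix depends only on the color counts in the blocks of the first round. Its rank is therefore at most $(k_1+1)^{rn/k_1}=e^{o(n)}$. Its operator norm is one, so the same bound holds for its squared Frobenius norm. By (10),
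$$f_\tau a_\lambda\le e^{o(n)}\sum_{\mathbf x,\mathbf y}\Pr[\mathbf x\to\mathbf y]^2\le e^{dv+o(n)}.$$
Choosing the entries of the first $r$ rows of a standard tableau shows that $f_\lambda\le Hf_\tau$. Also $n^v/v!\le(2/c)^ve^{cn/2}$. Hence
$$f_\lambda a_\lambda\le Q^{-1}(2/c)^ve^{dv+cn/2+o(n)}. \tag{17}$$

Multiply (17) by the $j$th power of (16), and apply (15) to $Q^{j-1}$. Since $d\le2j$ and $j\ge2$,
$$f_\lambda a_\lambda\kappa_\lambda^j\le\Big(\frac{4e^4}{cr}\Big)^{jv}e^{-c(j-3/2)n+j\cdot o(n)}\le e^{-cjn/4+j\cdot o(n)}.$$
This is at most $e^{-c^2jn/8}$ for large $C_0$.

**Case $j=1$.** Now $d=2$, $k=\sqrt n$ and $N\le k/C_0$. The quantity to bound is $a_\lambda m_\lambda$. A semistandard tableau is determined by how the $b$ copies of each letter are divided among the rows. So (14) gives $m_\lambda\le\binom{b+N}N^N=e^{o(n)}$.

Let $S_n$ permute the factors of $(\mathbb C^N)^{\otimes n}$. Let $P_1,P_2$ be the projections given by the two butterfly rounds, and let $\Pi_\lambda$ project onto the copies of $\lambda$. There is at least one copy, because $\lambda$ has at most $N$ rows. Hence
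$$a_\lambda\le\operatorname{tr}(\Pi_\lambda P_1P_2).$$

The projection onto the symmetric tensors in $(\mathbb C^N)^{\otimes\beta}$ equals $\binom{\beta+N-1}{N-1}\mathbb E(\phi\phi^*)^{\otimes\beta}$, where $\phi$ is a uniform unit vector [11]. It follows that
$$P_u=\sigma_u\,\mathbb E\,\Phi_u\Phi_u^*,\qquad\sigma_u=\binom{k_u+N-1}{N-1}^{n/k_u}=e^{o(n)}.$$
Here $\Phi_u$ is a random tensor product of unit vectors that are constant on each block of round $u$. Therefore
$$a_\lambda\le e^{o(n)}\max_{\Phi_1,\Phi_2}\|\Pi_\lambda\Phi_1\|\cdot|\langle\Phi_1,\Phi_2\rangle|.$$

Let $\phi_i$ be the vectors that $\Phi_1$ uses on its blocks, and let $p$ be the top eigenvalue of the average of the $\phi_i\phi_i^*$. Each block of the first round meets each block of the second in exactly one position. The AM–GM inequality thus gives $|\langle\Phi_1,\Phi_2\rangle|^2\le p^n$. If $p\le1-c/2$, this is at most $e^{-cn/2}$.

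Suppose instead that $p>1-c/2$. Expand $\Phi_1$ using an orthonormal basis of $\mathbb C^N$ that begins with a top eigenvector $e_1$. By Young's rule, $\Pi_\lambda$ annihilates every basis tensor with more than $\lambda_1$ factors equal to $e_1$. So $\|\Pi_\lambda\Phi_1\|^2$ is at most the probability that a sum of $n$ independent Bernoulli variables with total mean $pn$ is below $(1-c)n$. By Hoeffding's inequality, this is at most $e^{-c^2n/2}$.

In both situations $a_\lambda m_\lambda\le e^{-c^2n/4+o(n)}$, which suffices for large $C_0$. ∎

### B.5 Proof of Theorem 2

There are $e^{O(\sqrt n)}$ partitions of $n$, and $n\ge C_0^2$. So for large $C_0$, Lemma 8 shows that the levels above $cn$ contribute at most $n^{-2j}\le b^{-2j}$ to (9). Adding Lemma 7 gives
$$4(\mathbb E\Delta)^2\le2n(6C_2/b)^{2j}.$$
The butterfly has blocks of size at most $2k\le b$, so the load is $b$. The theorem follows with $C=C_0\ge8C_2$. ∎

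### B.6 Proof of Corollary 3

*Lower bound.* Suppose $b\le c'n^{2/\lceil4\ell/3\rceil}$ with $c'<1$. Theorem 1 gives $\Delta\ge1-1280\,\ell^2(c')^{\ell/2}$. For a small enough absolute constant $c'$, this exceeds $1/4$ for every $\ell\ge1$.

*Upper bound.* If $n<C^2$, use a single block. Otherwise, let $d$ be the largest integer with $2\le d\le\lfloor2\ell/3\rfloor$ and $n^{1/d}\ge C$. Then either $d=\lfloor2\ell/3\rfloor$ or $n^{1/d}<C^2$.

Put $j=\ell-d\ge d/2$, and let $b$ be the least power of two that is at least $4Cn^{1/d}$. If $b>n$, again use a single block. If $b\le n$, Theorem 2 gives $\mathbb E\Delta\le4^{-j}$, so some wiring has $\Delta\le1/4$. In every case the load is at most $8C^3n^{1/\lfloor2\ell/3\rfloor}$.

*Number of rounds.* Since $\lceil4\ell/3\rceil\le(4\ell+2)/3$, the lower bound forces
$$\ell\ge\frac32\cdot\frac{\log n}{\log(b/c')}-\frac12.$$
For $b>C'$, the upper bound shows that any $\ell\ge3$ with $\lfloor2\ell/3\rfloor\ge\log n/\log(b/C')$ suffices. These two estimates give the last statement. ∎
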